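# How Many Collaborating Networks Are Needed to Remove Spurious Critical Points in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurodynamic approaches to the Nash equilibrium (NE) replace a game by a cost function and run a gradient flow, which is only guaranteed to reach a critical point. This paper asks whether a better cost, or collaboration among networks, can make every critical point an equilibrium. The cost may be any smooth function of arbitrarily many auxiliary variables and of the expected payoffs observed by $r$ networks. For $N$-player games with $m$ strategies each, it is proved that every such cost fails when $r\le c\,m^{\lceil cN\rceil}$, where $c>0$ is an absolute constant. In some game it has a critical point at which every network has regret at least $m^{-O(N)}$. Arbitrarily small discrepancies between the networks' copies of the payoffs even produce a spurious local minimum. No complexity assumption is used. Conversely, $m^{N-1}+1$ networks suffice for every accuracy. The number of networks required is therefore $\Theta(m)$ for two players and $m^{\Theta(N)}$ in general.

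## I. Introduction

A standard way to compute an NE is to minimize a function that vanishes exactly at equilibria. Examples are McKelvey's sum of squared regrets [2], the Nikaidô–Isoda gap [3], the maximum regret [4], and losses designed for stochastic gradients [5]. Chen [1] minimizes the first of these by an adaptive penalty flow and proves convergence to its critical set. Following the collaborative neurodynamic approach [6], several networks then exchange information in order to leave the critical points that are not equilibria. The question behind [1] is whether some optimization problem permits a guarantee of global and exact NE computation.

The known obstacles leave this open.

- Computing an NE is PPAD-hard [7], [8], while finding approximate critical points lies in CLS $=$ PPAD $\cap$ PLS [9]. Biggar, Papadimitriou and Piliouras [10] accordingly exclude tractable dynamics with a tractable Lyapunov function, but only if PPAD $\ne$ CLS.
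- The topological obstruction of [11] is unconditional, but it requires all equilibria to be stationary and the Lyapunov function to be constant on their components. Without the latter requirement, convergent dynamics and Lyapunov functions can be built from the complete payoff table [10], [12].
- The closest results are the oracle separation of PPAD from PLS [13], [14] and the lifting of such separations to communication protocols [15]. The former limits the number of input entries read, and the latter limits the number of states. Neither limit applies to a neurodynamic model. One expected payoff is an exact real number that depends on a whole slice of the table, and the state space is a continuum.

This suggests the following question: *how many networks must collaborate before some cost function of their observations has no spurious critical point in any game?*

The contributions are as follows.

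1. With at most $c\,m^{\lceil cN\rceil}$ networks, every smooth reformulation has a spurious critical point in some game. The dimension, conditioning and computational complexity of the cost are unrestricted. For twice continuously differentiable costs, the point also has no negative curvature along its face (Theorem 3.1).
2. Even a merely continuous reformulation has a spurious local minimum once the networks' payoff tables may differ by an arbitrarily small amount (Theorem 3.1). With identical tables, no deterministic re-initialization rule can guarantee progress (Theorem 4.1).
3. With $m^{N-1}+1$ networks, spurious critical points can be removed at every accuracy (Theorem 4.2). The lower bound is thus tight up to a constant factor for two players, and up to a constant in the exponent in general.

The main new tool is Lemma 3.2. It allows a bounded payoff table to be rewritten indefinitely while any small family of expected payoffs stays exactly unchanged.

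## II. Preliminary and Problem Statement

### A. Notations

Write $[a]_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{[a]_+,1\}$. The indicator of a statement is $\mathbb 1[\cdot]$, and $\|\cdot\|$ is the Euclidean norm. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. A *contraction* is a linear map of operator norm at most one. All constants in $O(\cdot)$ are absolute.

### B. Normal-Form Game with Mixed Strategies

There are $N\ge2$ players, and player $i$ has pure strategies $s^i_1,\dots,s^i_m$ with $m\ge2$. Let $X$ be the set of mixed strategy profiles, and let $\mathcal G$ be the set of games $u$ with payoffs in $[-1,1]$. The *payoff vector* at $x\in X$ is
$$\pi_u(x)=\big(u^i(s^i_j,x^{-i})\big)_{i,j}\in\mathbb R^{Nm}.$$
With $z^i_j(x)=u^i(s^i_j,x^{-i})-u^i(x)$, define
$$\rho_u(x)=\max_{i,j}z^i_j(x),\qquad \tilde Q_u(x)=\sum_{i,j}[z^i_j(x)]_+^2 .$$

**Definition 2.1.** The *regret* of $x$ is $\rho_u(x)$. The profile $x$ is an NE if $\rho_u(x)=0$.

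### C. Optimization Problem Transformation

**Definition 2.2.** A *reformulation with $r$ networks* consists of a nonempty compact metric space $Y$ and continuous maps
$$\chi_k:Y\times\mathbb R^{Nm(k-1)}\to X\quad(1\le k\le r),\qquad \Phi:Y\times\mathbb R^{Nmr}\to\mathbb R .$$
They may depend on $N$ and $m$, but not on the payoffs. If network $k$ holds the game $u_k$, then the state $y\in Y$ determines profiles, observations and a cost by
$$\mathbf x_k=\chi_k(y,w_1,\dots,w_{k-1}),\qquad w_k=\pi_{u_k}(\mathbf x_k),$$
$$F_{u_1,\dots,u_r}(y)=\Phi(y,w_1,\dots,w_r).$$
When all $u_k$ equal $u$, the cost is written $F_u$. The state $y$ is *$\varepsilon$-spurious for $u$* if $\rho_u(\mathbf x_k)\ge\varepsilon$ for every $k$.

The reformulation is *smooth* if $Y$ is a polytope, a flat torus or a product of the two, and all the maps are $C^1$. A *critical point* is a state at which the derivative of the cost is nonnegative in every feasible direction.

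**Remark 2.1.** The cost $\tilde Q_u$ has $Y=X$ and $r=1$, as does any other function of the profile and its regrets. Multipliers, penalty parameters and memories can be included in $Y$. The networks may be coupled in any way, and each may choose its profile using earlier observations. The minimizers need not include all equilibria. Only the cost is restricted: the dynamics that minimizes it may use the entire game.

## III. Main Results

### A. Unavoidable Spurious Critical Points

**Theorem 3.1.** There are absolute constants $c,C>0$ with the following property. Let
$$1\le r\le c\,m^{\lceil cN\rceil},\qquad \varepsilon=m^{-CN},\tag{1}$$
and consider any reformulation with $r$ networks.

(i) For every $\delta>0$ there are $u,u_1,\dots,u_r\in\mathcal G$ with $\|u_k-u\|_\infty\le\delta$ such that $F_{u_1,\dots,u_r}$ has a local minimizer that is $\varepsilon$-spurious for $u$.

(ii) If the reformulation is smooth, then for some $u\in\mathcal G$ the cost $F_u$ has a critical point $y^*$ that is $\varepsilon$-spurious for $u$. If the maps are $C^2$, then in addition $d^\top\nabla^2F_u(y^*)d\ge0$ whenever both $d$ and $-d$ are feasible at $y^*$.

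**Remark 3.1.** At the point in (ii), no feasible vector field makes $\mathrm dF_u/\mathrm dt$ negative. The theorem therefore also applies to Lyapunov functions of non-gradient models. For $r=1$, part (i) gives a spurious local minimum in the single game $u_1$.

**Remark 3.2.** By multilinearity, the derivatives of $\pi_u$ up to order $\ell$ at one profile are determined by $(Nm+1)^\ell$ payoff vectors. For large $N$, the theorem thus covers costs that use Jacobians or derivatives of any fixed order.

The proof has three ingredients. Subsection B turns a matching of $M+1$ rows with $M$ columns into a planar map that has no fixed point where the nearby rows and columns are matched. Subsection C stores the matching in a memory that can be rewritten without changing the observations. Subsection D builds this memory into a game. Subsection E then minimizes the cost jointly over the state and the memory.

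Throughout, set
$$L=\lceil cN\rceil,\quad D=m^L,\quad n=60r,\quad \tau=10^{-3},\quad M=8000\,n\,\tau^{-2}.$$

### B. A Planar Map Defined by a Matching

The construction belongs to the family of path embeddings in [16], [17]. Let $\Omega=[0,M]\times[0,M+1]$. It has *rows* $i=0,\dots,M$ and *columns* $j=0,\dots,M-1$. Row $i$ has *address* $i$, and column $j$ has address $M+1+j$. The set of addresses is $\mathbb A=\{0,\dots,2M\}$.

A *matching* $\mu$ is a set of disjoint row–column pairs. The *symbol* $\mu(\alpha)\in\{0,\dots,M\}$ of a matched address is the row or column index of its partner.

Row $i$ is *near* $(p,q)\in\Omega$ if $i-\frac13\le q\le i+\frac43$. Column $j$ is near if $j-\frac13\le p\le j+\frac43$. At most four addresses are near any point. For a near row $i$ with symbol $S$ and a near column $j$ with symbol $S'$, put
$$\hat p=\operatorname{clip}(3(p-j)-1),\quad \hat q=\operatorname{clip}(3(q-i)-1),\quad \bar p=j+\hat p,\quad \bar q=i+\hat q,$$
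$$\theta=\mathbb 1[S\ge j]\,\hat q+\mathbb 1[S'\ge i]\,\hat p-\mathbb 1[S=j]\min\{\hat p,\hat q\},$$
$$\psi=\theta+\max\{j,i-1\}-\max\{\bar p,\bar q-1\}+\tfrac12\big[1-\max\{\bar p,\bar q\}\big]_+ .\tag{2}$$
Let $E:\mathbb R\to\mathbb R^2$ be the $1$-periodic piecewise linear interpolation of
$$E(0)=(-1,-1),\quad E(\tfrac14)=(-1,1),\quad E(\tfrac12)=(1,1),\quad E(\tfrac34)=(1,-1).$$

**Lemma 3.1.** Suppose that all addresses near $(p,q)$ are matched. Then $E(\psi)$ does not depend on the choice of near row and column, and
$$\big\|\operatorname{Proj}_\Omega\big((p,q)+E(\psi)\big)-(p,q)\big\|_\infty\ge\tfrac13 .$$

*Proof.* Congruences are modulo one. Since $\mu$ is a matching, $S=j$ if and only if $S'=i$. Hence
$$\theta\equiv\begin{cases}\mathbb 1[S\ge j]\,\hat q&\text{if }\hat p=0,\\ \mathbb 1[S\ge j+1]\,\hat q&\text{if }\hat p=1,\end{cases}\qquad
\theta\equiv\begin{cases}\mathbb 1[S'\ge i]\,\hat p&\text{if }\hat q=0,\\ \mathbb 1[S'\ge i+1]\,\hat p&\text{if }\hat q=1.\end{cases}\tag{3}$$
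If columns $j$ and $j+1$ are both near, then $\hat p=1$ for the first and $\hat p=0$ for the second. They give the same $\bar p$ and, by (3), the same $\theta$ modulo one. The same holds for rows, which proves the first claim.

If $p\ge M-\frac13$ or $q\ge M+\frac23$, then (2) and (3) give $\psi\equiv0$. The step $(-1,-1)$ then moves the point by at least $\frac13$. Otherwise there is room $\frac13$ to increase either coordinate, and four cases remain.

- If $p,q\le\frac13$, then $\psi\equiv\frac12$ and $E(\psi)=(1,1)$.
- If $p\le\frac13<q$, then $\psi\equiv\frac12(1+\min\{\bar q,1\})\in[\frac12,1]$. Thus $E_1(\psi)=1$ or $E_2(\psi)=-1$.
- If $q\le\frac13<p$, then $\psi\equiv\frac12[1-\bar p]_+\in[0,\frac12]$. Thus $E_1(\psi)=-1$ or $E_2(\psi)=1$.
- If $p,q>\frac13$, there is room in every direction, and $\|E(\psi)\|_\infty=1$.

In each case some coordinate moves by at least $\frac13$. ∎

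### C. A Memory That Can Be Rewritten Exactly

Let $\mathcal H=\mathbb R^{\mathbb A}\times\mathbb R^{\mathbb A}\times\mathbb R^{20r}$, and let $\mathcal H_0$ be the subspace on which the middle component vanishes. The networks will only probe $\mathcal H_0$. With $\gamma=1/20$, define
$$\bar e_\alpha=(e_\alpha,0,0),\qquad f_\alpha=\big(\sqrt{1-\gamma^2}\,e_\alpha,\ \gamma e_\alpha,\ 0\big).$$
The vectors $f_\alpha$ are orthonormal, and $\|f_\alpha-\bar e_\alpha\|\le\frac1{10}$. Two types of memory are used.

*Type I, used when $L=1$.* A memory is a contraction $T:\mathcal H\to\mathbb R^M\times\mathbb R^{2M}$, with coordinates numbered from zero. A symbol $\sigma$ has the $M$ orthonormal *names* $(e_a,e_{a+\sigma})/\sqrt2$, where $0\le a<M$. The memory *stores* $\mu$ if, for every matched $\alpha$, the vector $Tf_\alpha$ is within $\frac1{10}$ of a name of $\mu(\alpha)$. In that case $(g,g')=T\bar e_\alpha$ is within $\frac15$ of the name, so
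$$\mu(\alpha)=\sum_b b\operatorname{clip}(4g'_b-1)-\sum_a a\operatorname{clip}(4g_a-1).\tag{4}$$
The *reading* of $T$ at $(v,v')$ is $Tv$.

*Type II, used when $L\ge2$.* A memory is a tuple of contractions $T_h:\mathcal H\to\mathcal H$, where $0\le h<\lceil\log_2(M+1)\rceil$. It stores $\mu$ if, for every matched $\alpha$, the number $\langle f_\alpha,T_hf_\alpha\rangle$ is at least $\frac9{10}$ when bit $h$ of $\mu(\alpha)$ is one, and at most $-\frac9{10}$ when it is zero. Replacing $f_\alpha$ by $\bar e_\alpha$ changes this number by at most $\frac15$, so
$$\mu(\alpha)=\sum_h2^h\operatorname{clip}\big(2\langle\bar e_\alpha,T_h\bar e_\alpha\rangle\big).\tag{5}$$
The reading at $(v,v')$ is the tuple of numbers $\langle v',T_hv\rangle$.

Two memories *agree on* a subspace $V\subset\mathcal H_0$ if their readings coincide for all $v,v'\in V$. Put
$$\lambda_\alpha(V)=\|P_Vf_\alpha\|^2,\qquad\text{so that}\qquad\sum_\alpha\lambda_\alpha(V)\le\dim V.\tag{6}$$
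An address is *heavy* for $V$ if $\lambda_\alpha(V)>\tau^2$. A memory *covers* $V$ if it stores a matching in which every heavy address is matched. It then covers every subspace of $V$.

**Lemma 3.2.** Let $T$ cover $V\subset\mathcal H_0$, where $\dim V\le n$. Let $J\subset\mathbb A$ satisfy $|J|\le n\tau^{-2}$. Then some memory agrees with $T$ on $V$ and stores a matching in which all heavy addresses and all members of $J$ are matched.

*Proof.* Delete from the stored matching every pair with no heavy member. By (6), at most $n\tau^{-2}$ pairs remain. Give each unmatched member of $J$ an unmatched partner. This is possible because at most $2n\tau^{-2}<M$ pairs are used. None of the newly matched addresses is heavy. They are now written into the memory one at a time.

Let $H$ be the set of addresses retained or already written, and let $\alpha\notin H$ be the next one. Put
$$W=V+\operatorname{span}\{f_{\alpha'}:\alpha'\in H\},\qquad \dim W\le5n\tau^{-2}.$$
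Write $w\in W$ as $v+g$, with $v\in V$ and $g$ in the second summand. The middle component of $w$ has norm $\gamma\|g\|$. Therefore $\|g\|\le20\|w\|$ and $\|v\|\le21\|w\|$. Since $g\perp f_\alpha$ and $\alpha$ is not heavy, $|\langle w,f_\alpha\rangle|\le\tau\|v\|$. It follows that
$$\|P_Wf_\alpha\|\le21\tau<\tfrac1{40}.\tag{7}$$

Let $A$ be a contraction on $\mathcal H$, let $W'$ be a subspace of its target, and let $d$ be a unit vector in the target with $\|P_{W'}d\|\le\frac1{40}$. Define
$$A'=P_{W'}AP_W+(P_{W'}^\perp d)(P_W^\perp f_\alpha)^\top .\tag{8}$$
This is the orthogonal direct sum of two contractions, so it is a contraction. It satisfies $P_{W'}A'P_W=P_{W'}AP_W$ and
$$A'f_\alpha-d=P_{W'}AP_Wf_\alpha-\|P_Wf_\alpha\|^2P_{W'}^\perp d-P_{W'}d .$$
By (7), $\|A'f_\alpha-d\|<\frac1{10}$.

For Type I, take $A=T$ and $W'=TW$. One of the $M$ orthonormal names $d$ of the required symbol has $\|P_{W'}d\|^2\le5n\tau^{-2}/M=\frac1{1600}$. Then (8) writes that symbol and leaves $T$ unchanged on $W$.

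For Type II, apply (8) to each $T_h$ with $W'=W$ and $d=\pm f_\alpha$, according to the required bit. This writes the symbol and preserves $\langle w',T_hw\rangle$ for all $w,w'\in W$.

In both cases the readings on $V$, and the quantities that store the addresses in $H$, are exactly preserved. ∎

**Remark 3.3.** Formula (8) is an elementary contractive completion, in the spirit of [18]. It does not require the norm of the memory to be strictly below one, so errors do not accumulate under repeated rewriting. The tilt $\gamma$ gives (7). Without it, a combination of observed and stored vectors could determine a new address.

### D. Construction of the Games

Index the last component of $\mathcal H$ by pairs $(k,l)$ with $k\le r$ and $l\le20$.

**Lemma 3.3.** Assume (1), with $c$ small and $C$ large. There are

- continuous maps $\phi_1,\dots,\phi_{20}:X\to\mathbb R^{\mathbb A}$,
- sets $\mathcal N(x)\subset\mathbb A$ of size at most four, for $x\in X$, and
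- games $u_k(T,\beta)\in\mathcal G$, continuous in the memory $T$ and in $\beta\in[0,1]$,

with the following properties.

(a) The game $u(T):=u_k(T,0)$ does not depend on $k$.

(b) The payoff vector of $u_k(T,\beta)$ at $x$ depends on $T$ only through readings at the vectors
$$v_{k,l}(x)=(\phi_l(x),0,\beta e_{k,l}),\qquad 1\le l\le20 .\tag{9}$$

(c) If $T$ stores a matching in which all of $\mathcal N(x)$ is matched, then $\rho_{u(T)}(x)\ge\varepsilon$.

*Proof.* The use of several shifted copies to handle rounding follows [7], [8]. The passage from gates to games uses imitation, as in [19], [20]. Below, "polynomial" means at most $D^{O(1)}$. Since $M=O(r)$, condition (1) makes $M/D$ as small a constant as desired.

*Step 1: a circuit.* A *gate* is a variable $\xi_\ell\ge0$ with an equation $\xi_\ell=[g_\ell]_+$, where $g_\ell$ is an affine function of gates and memory readings. The two gates $\xi'=[a-g]_+$ and $\xi=[a-\xi']_+$ truncate $g$ to $[0,a]$. Such a gate $\xi$ is called *capped*. A minimum, a maximum or a median of five takes $O(1)$ gates.

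Put $B=2M+1$ for Type I and $B=m$ for Type II, so that $2M+1\le B^L\le D$. The circuit has two capped gates $p,q$ and five branches $\kappa=1,\dots,5$. Branch $\kappa$ contains two reading units, with respective inputs
$$z=\max\{q,\tfrac12\}-\tfrac\kappa{20},\qquad z=M+1+\max\{p,\tfrac12\}-\tfrac\kappa{20}.$$
Each unit extracts the base-$B$ digits of $\lfloor z\rfloor$. Starting from $A_0=0$, it computes, for $1\le h\le L$ and $1\le d<B$,
$$t_{h,d}=\operatorname{clip}\big(\tfrac12+40(z-A_{h-1}-dB^{L-h})\big),\qquad A_h=A_{h-1}+B^{L-h}\sum_dt_{h,d}.\tag{10}$$
The $h$th *digit vector* lies in $\mathbb R^B$. Its coordinates $d\ge1$ are the capped gates $\operatorname{clip}(t_{h,d}-t_{h,d+1})$, with $t_{h,B}=0$. Its coordinate $0$ is one minus their sum.

Each unit has two separate copies of its $L$ digit vectors. The Kronecker product of one copy, restricted to the coordinates in $\mathbb A$, is one of the twenty vectors $\phi_l$. The unit reads the memory at its two vectors (9) and applies (4) or (5).

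Each branch obtains $i,j$ from its two values $A_L$, and $S,S'$ from its two decoded symbols. It then evaluates $E(\psi)$ with $O(1)$ gates. Indeed, $\psi\in[-1,3]$, and for integers $\mathbb 1[S\ge j]=\operatorname{clip}(S-j+1)$ and $\mathbb 1[S=j]=[1-|S-j|]_+$. The product of an indicator and a number in $[0,1]$ is their minimum.

Finally, the equations for $p,q$ state that $(p,q)$ is the projection onto $\Omega$ of $(p,q)$ plus the coordinatewise median of the five branch outputs.

There are $O(BL)$ gates, and all coefficients are polynomial. Every gate is computed from capped gates in a bounded number of steps.

*Step 2: there is no approximate solution at matched addresses.* Let $\beta=0$. Suppose that $\xi\ge0$ satisfies every gate equation up to an error $\eta$, where $\eta$ is a sufficiently small inverse polynomial. Project $(p,q)$ onto $\Omega$, which moves each coordinate by at most $\eta$. Suppose that $T$ stores a matching in which all addresses near this point are matched.

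The five shifts are at least $\frac1{20}$ apart modulo one. Hence in at least three branches both inputs $z$, computed exactly from the projected point, are at distance at least $\frac1{40}$ from the integers. In such a branch, the two values $\lfloor z\rfloor$ are the addresses of a near row and a near column.

In these branches the exact arguments of the clips in (10) lie outside $(-\frac12,\frac32)$. By induction on $h$, every $t_{h,d}$ is within $2\eta$ of its exact value $0$ or $1$. Each $\phi_l$ of the branch is therefore within $D^{O(1)}\eta$ of $e_{\lfloor z\rfloor}$.

The remaining computation has bounded depth. By (4), (5) and Lemma 3.1, three branch outputs are within $D^{O(1)}\eta$ of the same vector $E(\psi)$, and so is the median. The equations for $p,q$ now bound the displacement in Lemma 3.1 by $D^{O(1)}\eta<\frac13$. This is a contradiction.

*Step 3: a priori bounds.* Suppose only that $0\le\xi_\ell\le[g_\ell]_++1$ for all $\ell$. A capped gate then exceeds its cap by at most one. In particular, digit-vector gates are at most $2$, and $\|\phi_l\|\le(4B)^L=D^{O(1)}$. Hence $\xi_\ell\le b_\ell$, where $b_\ell=2$ for digit-vector gates and $b_\ell\ge1$ is polynomial for the others. These bounds do not depend on $T$ or $\beta$.

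*Step 4: the game.* Arrange players in pairs, each consisting of a *holder* and a *checker*. Assign at most $m-1$ gates to each pair.

- For Type I, there are $O(M)\le m-1$ gates, so one pair suffices.
- For Type II, give each of the $20L$ digit vectors its own pair, and divide the other $O(mL)$ gates among $O(L)$ pairs. Since $L\ge2$ implies $L\le2cN$, there are enough players.

Both members of a pair have one strategy for each of their gates, and a strategy $0$. Surplus strategies are copies of $0$, whose probabilities are added together. Surplus players have zero payoffs and affect nobody.

Let $a_\ell$ and $a'_\ell$ be the probabilities that the holder and the checker assign to $\ell$. Set $\xi_\ell=2mb_\ell a_\ell$ for each gate $\ell$. This defines $\phi_l(x)$. Let $\mathcal N(x)$ be the set of addresses near the projection of $(p,q)$ onto $\Omega$.

The holder's payoff for any strategy $\ell$, including $0$, is $a'_\ell$. The checker's payoff is $G_\ell=g_\ell-\xi_\ell$ for a gate $\ell$, and $G_0=0$.

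These expressions are affine in each opponent's strategy. For Type II, this holds because the $2L$ digit vectors in a reading belong to different holders. They therefore define a normal-form game. At pure profiles the digit vectors have norm at most $8m$, so all payoffs have a polynomial bound independent of $T$ and $\beta$. Dividing by this bound gives $u_k(T,\beta)\in\mathcal G$. Properties (a) and (b) hold by construction.

To prove (c), let $\beta=0$, and suppose that the regret before this division is at most $\epsilon'$. Fix a pair and let $\nu=\max_\ell G_\ell\ge0$. Some $a'_\ell$ is at least $1/m$. If $a'_\ell\le1/(2m)$, the holder's regret bound gives $a_\ell\le2m\epsilon'$. Otherwise the checker's regret bound gives $\nu-G_\ell\le2m\epsilon'$. Thus
$$\min\{a_\ell,\ \nu-G_\ell\}\le2m\epsilon'\quad\text{for every strategy }\ell.\tag{11}$$
Take $\epsilon'=\eta/(4m^2\max_\ell b_\ell)$. For each gate, (11) yields
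$$0\le\xi_\ell-[g_\ell-\nu]_+=\min\{\xi_\ell,\ \nu-G_\ell\}\le\eta .$$
This holds in every pair, so Step 3 applies. It gives $a_\ell\le1/(2m)$ for each gate, and hence $a_0\ge\frac12$. Now (11) with $\ell=0$ gives $\nu\le\eta$.

Every gate equation therefore holds up to an error $\eta$, contrary to Step 2. The regret in $u(T)$ is thus at least $D^{-O(1)}\ge m^{-CN}$. ∎

### E. Proof of Theorem 3.1

Fix $\beta\in[0,1]$. An *evaluation* asks for the payoff vector of some $u_k(T,\beta)$ at some profile. It *uses* the twenty vectors (9).

**Lemma 3.4.** Let $T$ cover $V$. Let a deterministic procedure make at most $t$ adaptively chosen evaluations, where $\dim V+20t\le n$. Then there is a memory $T'$ that agrees with $T$ on $V$ and covers the span of $V$ and all vectors used when the procedure runs with $T'$.

*Proof.* Let $V^+$ be the span of $V$ and the vectors used by the first evaluation. Apply Lemma 3.2 with $J$ equal to the set of addresses heavy for $V^+$, which is small enough by (6). The new memory covers $V^+$, and its answer determines the second evaluation. Repeat with $V^+$ in place of $V$. By Lemma 3.3(b), no earlier answer changes. ∎

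*Proof of Theorem 3.1(i).* The set of memories is compact. Hence there is $\beta>0$ such that $\|u_k(T,\beta)-u(T)\|_\infty\le\delta$ for all $k$ and $T$.

Let $F(y,T)$ be the cost at $y$ when network $k$ holds $u_k(T,\beta)$. Let $V(y,T)$ be the span of the $20r$ vectors used in computing it. These vectors are continuous in $(y,T)$, and their last components make them linearly independent. Thus $\lambda_\alpha(V(y,T))$ is continuous.

By Lemma 3.3(b) and induction on $k$, a memory that agrees with $T$ on $V(y,T)$ produces the same profiles, the same subspace and the same cost at $y$.

Consider
$$\Sigma=\{(y,T):\ T\text{ covers }V(y,T)\}.$$
For a fixed matching $\mu$, storing $\mu$ is a closed condition. So is the condition that $\lambda_\alpha(V(y,T))\le\tau^2$ for every unmatched $\alpha$. There are finitely many matchings, so $\Sigma$ is compact. It is nonempty by Lemma 3.4, starting from $T=0$ and $V=\{0\}$.

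Let $(y^*,T^*)$ minimize $F$ over $\Sigma$. Denote its profiles by $\mathbf x_k^*$ and its subspace by $V^*$. Put
$$J=\{\alpha:\lambda_\alpha(V^*)\ge\tau^2/2\}\ \cup\ \bigcup_{k=1}^r\mathcal N(\mathbf x_k^*).$$
By (6), $|J|\le40r\tau^{-2}+4r\le n\tau^{-2}$. Lemma 3.2 gives a memory $T$ that agrees with $T^*$ on $V^*$ and stores a matching in which all of $J$ is matched.

Every unmatched address has $\lambda_\alpha(V(y^*,T))<\tau^2/2$. By continuity, $(y,T)\in\Sigma$ for all $y$ near $y^*$. For these $y$,
$$F(y,T)\ge F(y^*,T^*)=F(y^*,T).$$
So $y^*$ is a local minimizer of $F(\cdot,T)$. By Lemma 3.3(c), it is $\varepsilon$-spurious for $u(T)$. ∎

*Proof of Theorem 3.1(ii).* Apply (i) along a sequence $\delta\to0$. After passing to a subsequence, all $r+1$ games converge to one game $u\in\mathcal G$, and the local minimizers $y_\delta$ converge to some $y^*$. By continuity, $y^*$ is $\varepsilon$-spurious for $u$.

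A direction $d$ that is feasible at $y^*$ is feasible at all nearby points of $Y$. The derivative of the corresponding cost at $y_\delta$ in direction $d$ is therefore nonnegative for small $\delta$. This derivative is jointly continuous in the state and the games, so $\langle\nabla F_u(y^*),d\rangle\ge0$.

If the maps are $C^2$ and $-d$ is also feasible, then the second derivative at $y_\delta$ in direction $d$ is nonnegative. This inequality passes to the limit in the same way. ∎

**Remark 3.4.** The structure of expected payoffs is essential. The cost $\frac12\|y\|^2-\langle y,u\rangle$ on $Y=\mathcal G$ uses a single linear measurement of the table, yet its only critical point $y=u$ reveals the whole game. Counting measurements alone therefore cannot prove Theorem 3.1.

## IV. Collaboration for Global Optimal Solutions

Collaborative approaches also re-initialize their networks far from the current state. A *re-initialization rule* is any deterministic procedure that receives $y$ and its observations, evaluates $\pi_u$ at up to $r$ further adaptively chosen profiles, and returns a state $y'$. It need not be continuous, so it may compare costs and select the best network.

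**Theorem 4.1.** Assume (1). For every reformulation with $r$ networks and every re-initialization rule, there are $u\in\mathcal G$ and an $\varepsilon$-spurious state $y$ such that $F_u(y')\ge F_u(y)$.

*Proof.* Take $\beta=0$. Let $\Sigma_0$ consist of the triples $(y,T,V)$ such that $V\subset\mathcal H_0$ has dimension at most $20r$, contains the vectors used in computing $F_{u(T)}(y)$, and is covered by $T$. These conditions are closed, and $V$ ranges over finitely many Grassmannians. Hence $\Sigma_0$ is compact. It is nonempty by Lemma 3.4.

Choose a triple that minimizes $F_{u(T)}(y)$. Apply Lemma 3.4 to the procedure that runs the rule and then computes the cost at $y'$. This makes at most $2r$ evaluations. Then apply Lemma 3.2 to the resulting subspace, with $J$ equal to the union of the sets $\mathcal N(\mathbf x_k)$ for the profiles at $y$. Let $T'$ be the final memory, and put $u=u(T')$.

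The profiles and the cost at $y$ are unchanged, and $y$ is $\varepsilon$-spurious by Lemma 3.3(c). The memory $T'$ covers the span $V'$ of the vectors used at $y'$. Thus $(y',T',V')\in\Sigma_0$, and minimality gives $F_u(y')\ge F_u(y)$. ∎

The obstruction disappears when the networks together observe the whole game.

**Theorem 4.2.** For all $N,m\ge2$ and $\varepsilon>0$, there is a smooth reformulation with $r=m^{N-1}+1$ networks such that, for every $u\in\mathcal G$, every critical point of $F_u$ satisfies $\rho_u(\mathbf x_r)<\varepsilon$.

*Proof.* Place the first $m^{N-1}$ networks at the pure profiles whose strategy indices sum to zero modulo $m$. Every pure choice of $N-1$ players extends to one of these profiles. Their observations therefore list every entry of $u$.

Let $Y=\mathbb R/\mathbb Z$. Choose a smooth closed curve $\omega:Y\to X$ that passes sufficiently close to every point of $X$. Since an NE exists and $\tilde Q$ is uniformly continuous on $\mathcal G\times X$, the curve can be chosen so that $\min_y\tilde Q_u(\omega(y))<\varepsilon^2$ for all $u\in\mathcal G$. Put $\mathbf x_r=\omega(y)$ and
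$$h_u(y)=\big[\varepsilon^2-\tilde Q_u(\omega(y))\big]_+^2,\qquad \bar h_u=\int_0^1h_u(t)\,\mathrm dt>0,$$
$$F_u(y)=\int_0^y\big(\bar h_u-h_u(t)\big)\,\mathrm dt .$$
This cost is periodic in $y$, and it is $C^1$ in $y$ and the observations. At a critical point, $h_u(y)=\bar h_u>0$. Hence $\rho_u(\omega(y))^2\le\tilde Q_u(\omega(y))<\varepsilon^2$. ∎

**Remark 4.1.** This cost is not efficient to evaluate. Its purpose is to show that the order of Theorem 3.1 is correct. For two players, a constant fraction of the $m$ observations that reveal the entire game is necessary.

## V. Illustrative Examples

*A game on which the squared regret fails.* Two players each choose between strategies 1 and 2. Strategy 1 always pays $0$. Strategy 2 pays $\frac13$ against strategy 1 and $1$ against strategy 2. If $p,q$ are the probabilities of strategy 2, then
$$9\tilde Q_u=(1-p)^2(1+2q)^2+(1-q)^2(1+2p)^2 .$$
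The unique NE is $(1,1)$. Both partial derivatives of the right side equal $2$ at $(0,0)$, so this profile of strictly dominated strategies is a strict local minimizer. Another cost can repair this example. Theorem 3.1 shows that, under (1), no choice repairs all games.

*A class on which one network suffices.* The three-player rock-paper-scissors game simulated in [1] is a sum of pairwise zero-sum games. For games of this kind in $\mathcal G$, take
$$Y=X\times\Big\{a\in[-1,1]^N:\sum_ia_i=0\Big\},\qquad F_u(x,a)=\sum_{i,j}\big[u^i(s^i_j,x^{-i})-a_i\big]_+^2 .$$
This is a smooth form of the linear program in [21]. It is convex, and it vanishes at an NE when $a_i=u^i(x)$. Every critical point thus has cost zero, which gives $u^i(x)\le\max_ju^i(s^i_j,x^{-i})\le a_i$. The two outer terms each sum to zero over $i$, so equality holds and $x$ is an NE. Experiments on this class cannot detect the obstruction proved here.

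## VI. Conclusion

Spurious critical points cannot be removed by redesigning the cost function or by adding auxiliary variables. For costs built from expected payoffs, removing them at accuracy $m^{-CN}$ requires $\Theta(m)$ collaborating networks for two players and $m^{\Theta(N)}$ in general.

The results do not exclude homotopy methods or the eventual success of random restarts. With identical payoff tables, the critical point of Theorem 3.1(ii) may also be a degenerate saddle rather than a local minimum. It remains open whether $\Omega(m^{N-1})$ networks are necessary, and whether the spurious regret can be made an absolute constant.
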